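\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,bm}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\tR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
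\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\title{Consistency of Likelihood Component Analysis\\ via a Four-Point Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear non-Gaussian component analysis (LNGCA) extends independent component analysis by allowing any number of Gaussian components. Risk, Matteson and Ruppert proved that the maximum likelihood estimator of this model, computed from pre-whitened data, is strongly consistent up to signed permutations. Their proof rests on the structure theory of Kagan, Linnik and Rao. We give a short proof whose only outside tools are the strong law of large numbers and dominated convergence. The maximizers of the population likelihood are identified by evaluating the log density at the corners of a rectangle, without derivatives or characteristic functions. The original Lipschitz condition is relaxed to continuity and a growth bound. Separately, we use the same identity to prove identifiability of LNGCA for sources that need not have densities. We show that part of the original identifiability statement requires a rank condition on the noise.
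\end{abstract}

\section{Introduction}

In independent component analysis (ICA), one observes an invertible linear transformation of independent latent variables and tries to undo it. \citet{rmr}, hereafter RMR, study the LNGCA model
\begin{equation}\label{eq:model}
\bX = \bM_\bS \bS + \bM_\bN \bN .
\end{equation}
Here $\bX\in\tR^T$ is observed, the signal $\bS\in\tR^Q$ has independent non-Gaussian coordinates, the noise $\bN\in\tR^{T-Q}$ is Gaussian, and $1\le Q\le T$. Their estimator, likelihood component analysis (LCA), centers and whitens the sample and then maximizes the likelihood of $Q$ orthonormal projections. Their main result (RMR, Theorem~2) is that LCA with the true source densities recovers the unmixing matrix almost surely, up to the signs and order of its rows. We give a simpler proof of this theorem, under weaker assumptions.

\subsection{Motivation for the proof}

Two things must be shown: the population likelihood has no spurious global maximizer, and the sample maximizers approach the population maximizers. For the first, RMR pass through an identifiability theorem, which they deduce from Theorems 10.3.5 and 10.3.9 of \citet{klr}. For the second, they bound the effect of pre-whitening in two propositions and then run a covering argument.

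We replace the structure theory by the following observation. If $\psi$ is a sum of functions of single coordinates, and $\bu,\bu'$ lie on different coordinate axes, then
\begin{equation}\label{eq:four}
\psi(\bz+a\bu)+\psi(\bz+a\bu')-\psi(\bz+a\bu+a\bu')-\psi(\bz)=0
\qquad(\bz\in\tR^T,\ a\in\tR).
\end{equation}
At a maximizer of the likelihood, the log density is such a sum in two orthonormal frames. Take a rectangle aligned with the first frame and slide it along an axis of the second. Only one summand of the second representation changes. If that axis is not also an axis of the first frame, \eqref{eq:four} forces the summand to be quadratic, so the corresponding source is Gaussian.

The pre-whitening estimates are also unnecessary. Centering, whitening and unmixing together form one affine map, and we treat this map as the parameter.

\subsection{Relation to other proofs}

Identifiability of ICA is classically derived from the Darmois--Skitovich theorem \citep{comon}. Finite differences are the traditional tool in that theory \citep{klr}. They are applied repeatedly to local logarithms of characteristic functions, and Marcinkiewicz's theorem then bounds the degree of the resulting polynomials. \citet{forre} gives a complete account, which covers more general mixtures than ours.

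The simplest earlier proofs we know, and the closest to ours, use the fact that the logarithm of a product density has a diagonal Hessian \citep{lin,theis,hkm}. Identity \eqref{eq:four} is the finite-difference form of that fact. The Hessian argument for densities requires two derivatives, so it does not directly cover RMR's theorem, which allows Laplace sources, for example. One must first smooth the densities or, as \citet{theis} does, work with characteristic functions, which may have zeros. A single substitution in \eqref{eq:four} avoids this preparation. It also replaces the differentiation and the analysis of the resulting matrix equation, and it is unaffected by the number of Gaussian components. Recent arguments based on optimal transport \citep{laplante,jha} concern a different objective function.

The remaining ingredients are known. Completing the unmixing matrix to an orthogonal one before applying Gibbs' inequality is taken from RMR. Bounding an objective function by its extremes over small balls goes back to \citet{wald}; see also \citet{jennrich}. Equation \eqref{eq:KB}, which we use only for sources without densities, is the functional equation associated with \citet{kac} and \citet{bernstein}. We prove what we need in each case.

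In Section~\ref{sec:LNGCA}, we state the model assumptions and the identifiability theorem. In Section~\ref{sec:LCA}, we state the consistency results. Theorems are numbered as in RMR, and proofs are in Appendix~\ref{app}. The proof of the main theorem is in Appendix~\ref{app:LCA} and does not use Appendix~\ref{app:LNGCA}.

\section{LNGCA}\label{sec:LNGCA}

As in RMR, signals and noise have mean zero. Gaussian distributions may be degenerate. Write $\bA\cong\bB$ if the matrices agree after permuting columns and multiplying them by nonzero scalars, and let $\be_j$ be the $j$th standard basis vector.

\begin{assumption}
The sources $S_1,\dots,S_Q$ are independent and non-Gaussian, with unit variance.
\end{assumption}
\begin{assumption}
The matrix $\bM=[\bM_\bS,\bM_\bN]$ is invertible.
\end{assumption}
\begin{assumption}
The noise $\bN$ is Gaussian with nonsingular covariance and is independent of $\bS$.
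\end{assumption}

Independence of $\bS$ and $\bN$ enters RMR through their formula for the joint density. By changing $\bM_\bN$, we may take $\Cov\bN=\bI$. Put $\bZ=[\bS^\top,\bN^\top]^\top$, $\bL=(\Cov\bX)^{-1/2}$ and $\bW=(\bL\bM)^{-1}$. Then $\bW$ is orthogonal and $\bZ=\bW\bL\bX$. The target of estimation is $\bW_\bS$, the first $Q$ rows of $\bW$.

\begin{thm}\label{thm:1}
Under Assumptions 1--3, let $\bX\eqd\bM_\bS^*\bS^*+\bE^*$, where $\bS^*\in\tR^Q$ has independent non-Gaussian coordinates and $\bE^*$ is Gaussian and independent of $\bS^*$. Then:
\begin{enumerate}
\item[(i)] $\bM_\bS^*\cong\bM_\bS$.
\item[(ii)] If $\rank\Cov\bE^*\le T-Q$, then $\bS^*\eqd\bS$ up to scaling and permutation, $\bM_\bS^*\bS^*\eqd\bM_\bS\bS$, and $\bE^*\eqd\bM_\bN\bN$.
\end{enumerate}
\end{thm}

The rank condition holds whenever the second representation is itself an LNGCA model. It is not written in RMR's Theorem~1, but it is necessary for $\bE^*\eqd\bM_\bN\bN$ and it is not automatic. For example, let $Q=1$ and $S_1=(R+G)/\sqrt2$, where $R$ is a uniform random sign and $G$ is an independent standard normal variable. Moving $G/\sqrt2$ into the noise gives a representation with a two-valued source, for which all three conclusions in (ii) fail. See \citet[Section~6]{forre} for this well-known ambiguity.

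\section{Parametric LCA}\label{sec:LCA}

Let $\bx_1,\bx_2,\dots$ be iid copies of $\bX$. Let $\bar\bx$ and $\widehat{\bm\Sigma}$ be the sample mean and covariance of the first $n$, and set $\hL=\widehat{\bm\Sigma}^{-1/2}$, which almost surely exists for all large $n$. Denote by $\cO_{Q\times T}$ the compact set of $Q\times T$ matrices with orthonormal rows. Given working densities $p_1,\dots,p_Q$, put $h(\bs)=\sum_{q}\log p_q(s_q)$. For $\bO\in\cO_{Q\times T}$, the sample and population objective functions are
\[
\cJ_n(\bO)=\frac1n\sum_{i=1}^n h\bigl(\bO\hL(\bx_i-\bar\bx)\bigr),
\qquad
\cJ(\bO)=\E h(\bO\bL\bX).
\]

\begin{assumption}\label{as:4}
Each $p_q$ is positive and continuous. For some $C,\kappa>0$, we have $|h(\bs)|\le C(1+\|\bs\|^\kappa)$ for all $\bs$, and $\E\|\bS\|^\kappa<\infty$.
\end{assumption}

RMR's Assumption~4 requires, for some $M>0$ and $\alpha\ge0$, that $\E\|\bS\|^{1+\alpha}<\infty$ and
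\[
|h(\bs_0)-h(\bs_1)|\le M\|\bs_0-\bs_1\|\,(1+\|\bs_0\|^\alpha+\|\bs_1\|^\alpha)
\qquad(\bs_0,\bs_1\in\tR^Q).
\]
This makes each $\log p_q$ finite and continuous, and $\bs_1=\bzero$ gives our growth bound with $\kappa=1+\alpha$. Thus their assumption implies ours. Ours also admits densities proportional to $\exp(-c|s|^\beta)$ with $0<\beta<1$, which theirs excludes.

Let $f_q$ be the density of $S_q$. The oracle estimator $\hW_\bS^{Or}$ is any maximizer of $\cJ_n$ over $\cO_{Q\times T}$ when $p_q=f_q$ for all $q$.

\begin{thm}[Main theorem]\label{thm:2}
Under Assumptions 1--4 with $p_q=f_q$,
\[
\min_{\bP}\|\hW_\bS^{Or}-\bP\bW_\bS\|_F\to0\quad\text{almost surely},
\]
where $\bP$ ranges over the $Q\times Q$ signed permutation matrices.
\end{thm}

RMR also give a local result for misspecified densities. Let $r_q=(\log p_q)'$ and $\Phi_q(\bv)=\E\log p_q(\bv^\top\bZ)$.

\begin{assumption}\label{as:5}
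For each $q$, the function $\Phi_q$ is twice differentiable at $\be_q$, its first two derivatives there may be computed under the expectation, and $\E r_q'(S_q)<\E S_qr_q(S_q)$.
\end{assumption}

This is RMR's Assumption~5 in the form used in their Taylor expansion. Their printed interchange condition lists only first and unmixed second partial derivatives, and we do not claim that those alone suffice.

\begin{thm}\label{thm:3}
Under Assumptions 1--5, there is an $\epsilon>0$ such that any maximizers of $\cJ_n$ over $\cN_\epsilon=\{\bO\in\cO_{Q\times T}:\|\bO-\bW_\bS\|_F\le\epsilon\}$ converge almost surely to $\bW_\bS$.
\end{thm}

\section{Discussion}

One rectangle is enough because the mixing directions are linearly independent, so the argument of one source can be moved while the others stay fixed. This fails when there are more sources than observed coordinates. Our argument therefore does not replace the Darmois--Skitovich theorem in general; it shows that LCA does not need it. We have not revisited the asymptotic normality results in RMR's supplement.

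\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section \ref{sec:LNGCA}}\label{app:LNGCA}

No densities are assumed here, so we use the multiplicative form of \eqref{eq:four} for characteristic functions.

\begin{lemma}\label{lem:1}
Let $Y_1,\dots,Y_m,\bE$ be independent, with mean zero and finite second moments, where $\bE\in\tR^T$ is Gaussian. Let $\bA\in\tR^{T\times m}$ have rank $m$. Suppose the coordinates of $\bA\bY+\bE$ split into two independent groups. If column $q$ of $\bA$ has a nonzero entry in each group, then $Y_q$ is Gaussian.
\end{lemma}

\begin{proof}
Call the column $\bv$, choose $\bw$ with $\bA^\top\bw=\be_q$, and let $\bGamma=\Cov\bE$. The characteristic function of $\bA\bY+\bE$ is $F(\bz)=g(\bv^\top\bz)H(\bz)$, where $g$ is that of $Y_q$ and $H$ is that of $\bA\bY+\bE-\bv Y_q$. Since $\bw$ is orthogonal to the other columns,
\[
H(t\bw+\bz)=H(\bz)\exp\bigl(-t\,\bw^\top\bGamma\bz-\tfrac12t^2\,\bw^\top\bGamma\bw\bigr).
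\]
Choose $\bu$ supported on the first group and $\bu'$ on the second, with $\bv^\top\bu=1$ and $\bv^\top\bu'=-1$. As $F$ factors over the groups,
\[
F(t\bw+a\bu)\,F(t\bw+a\bu')=F(t\bw+a\bu+a\bu')\,F(t\bw).
\]
The exponential factors cancel, leaving
\[
g(t+a)g(t-a)\,H(a\bu)H(a\bu')=g(t)^2\,H(a\bu+a\bu').
\]
For all small $|a|$, the numbers $H(a\bu)$, $H(a\bu')$ and $g(a)$ are nonzero. Comparison with $t=0$ then gives
\begin{equation}\label{eq:KB}
g(t+a)g(t-a)=g(t)^2|g(a)|^2\qquad\text{for every }t\in\tR.
\end{equation}
Taking $t=a,2a,\dots$ shows by induction that $g(ka)=g(a)^k|g(a)|^{k(k-1)}\ne0$ for all integers $k\ge0$. Now fix $s$, put $a=s/k$, and let $k\to\infty$. Since $g(a)=1-\sigma^2a^2/2+o(a^2)$ with $\sigma^2=\Var Y_q$, we obtain $g(s)=e^{-\sigma^2s^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Put $\bA=\bM^{-1}\bM_\bS^*$ and $\bE=\bM^{-1}\bE^*$. Only distributions matter, so we may assume $\bZ=\bA\bS^*+\bE$.

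We first check that $\rank\bA=Q$, which has not been assumed. Otherwise $\ker\bA^\top$ has dimension greater than $T-Q$ and contains a unit vector $\bw$ supported on the first $Q$ coordinates. Then $\bw^\top\bZ=\bw^\top\bE$, and for $\bv\perp\bw$,
\[
\Cov(\bw^\top\bE,\bv^\top\bE)=\Cov(\bw^\top\bE,\bv^\top\bZ)=\Cov(\bw^\top\bZ,\bv^\top\bZ)=0.
\]
Let $\bV$ be orthogonal with first row $\bw^\top$. Since $\bE$ is Gaussian and independent of $\bS^*$, the first coordinate of $\bV\bZ$ is independent of the others. Choose $j\le Q$ with $w_j\ne0$. By Lemma~\ref{lem:1}, applied to $\bV\bZ$ with no noise, $w_j$ is the only nonzero entry in column $j$ of $\bV$. Hence $\bw=\pm\be_j$, and $S_j=\pm\bw^\top\bE$ is Gaussian, a contradiction.

Thus $\bS^*$ is a linear function of $\bZ-\bE$ and has finite second moments. By Lemma~\ref{lem:1}, each of the $Q$ columns of $\bA$ has exactly one nonzero entry. Each of the first $Q$ rows is nonzero, because $Z_1,\dots,Z_Q$ are non-Gaussian. So $\bA\cong[\bI_Q,\bzero]^\top$, which is (i).

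Rescale and permute $\bS^*$ so that $\bA=[\bI_Q,\bzero]^\top$. Then
\[
\Cov\bE=\diag(1-\Var S_1^*,\dots,1-\Var S_Q^*,1,\dots,1).
\]
The rank condition forces the first $Q$ entries to vanish. Therefore $\bS^*=\bS$ and $\bE=[\bzero^\top,\bN^\top]^\top$ almost surely, and multiplication by $\bM$ gives (ii).
\end{proof}

\subsection{Proofs for Section \ref{sec:LCA}}\label{app:LCA}

Assumption~\ref{as:4} gives $\E\|\bX\|^\kappa<\infty$, so $\cJ$ is finite. We first locate its maximizers.

\begin{prop}\label{prop:pop}
Under Assumptions 1--4 with $p_q=f_q$, if $\bO\in\cO_{Q\times T}$ and $\cJ(\bO)\ge\cJ(\bW_\bS)$, then $\bO=\bP\bW_\bS$ for a signed permutation matrix $\bP$.
\end{prop}

\begin{proof}
Let $\ell_j$ be the log density of $Z_j$, so that $\psi(\bz)=\sum_{j=1}^T\ell_j(z_j)$ is the log density of $\bZ$. Append rows to $\bO\bW^\top$ to obtain an orthogonal matrix $\bV$ with rows $\bv_1^\top,\dots,\bv_T^\top$, and put $D=\psi(\bV\bZ)-\psi(\bZ)$. For $j>Q$ we have $\ell_j(t)=-t^2/2+\text{const}$, and both $\bv_j^\top\bZ$ and $Z_j$ have second moment one. These terms cancel in expectation, so $\E D=\cJ(\bO)-\cJ(\bW_\bS)\ge0$. Also $\E e^D=\int e^{\psi(\bV\bz)}d\bz=1$. Thus $\E(e^D-1-D)\le0$, which forces $D=0$ almost surely. Since $\bZ$ has a positive density and $\psi$ is continuous,
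\begin{equation}\label{eq:two}
\psi(\bz)=\sum_{r=1}^T\ell_r(\bv_r^\top\bz)\qquad\text{for all }\bz\in\tR^T.
\end{equation}

Fix $q\le Q$ and suppose $\bv_q$ has two nonzero entries, $v_{qj}$ and $v_{qk}$. Substitute \eqref{eq:two} into the four-point identity \eqref{eq:four} with
\[
\bz=t\bv_q,\qquad \bu=\be_j/v_{qj},\qquad \bu'=-\be_k/v_{qk}.
\]
The terms with $r\ne q$ do not depend on $t$, because $\bv_r^\top\bv_q=0$. Hence neither does the remaining term,
\[
\ell_q(t+a)+\ell_q(t-a)-2\ell_q(t).
\]
Taking $a=1/m$ for a positive integer $m$, we see that $\ell_q$ has constant second differences on $\frac1m\mathbb{Z}$, so it agrees there with a polynomial of degree at most two. These polynomials agree on $\mathbb{Z}$ and are therefore all the same. By continuity, $\ell_q$ equals this polynomial on $\tR$. Then $S_q$ is Gaussian, a contradiction.

So $\bv_q=\pm\be_j$ for some $j$. Putting $\bz=t\bv_q$ in \eqref{eq:two} gives $\ell_j(\pm t)=\ell_q(t)+\text{const}$, so $Z_j$ is non-Gaussian and $j\le Q$. As the rows of $\bV$ are orthogonal, $\bO\bW^\top=[\bP,\bzero]$ for a signed permutation matrix $\bP$. That is, $\bO=\bP\bW_\bS$.
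\end{proof}

Next we pass from the sample to the population.

\begin{prop}\label{prop:sample}
Under Assumptions 1--4, let $\hW_n$ maximize $\cJ_n$ over a nonempty compact set $\cK\subseteq\cO_{Q\times T}$. Almost surely, every limit point of $(\hW_n)$ maximizes $\cJ$ over $\cK$.
\end{prop}

\begin{proof}
For an open ball $U\subset\tR^{Q\times T}\times\tR^Q$ with rational center and radius, let $h_U^-(\bx)$ and $h_U^+(\bx)$ be the infimum and supremum of $h(\bB\bx+\bm b)$ over $(\bB,\bm b)\in U$. These functions are semicontinuous, hence measurable, and bounded in absolute value by a multiple of $1+\|\bx\|^\kappa$. There are countably many such balls. By the strong law, there is thus an event of probability one on which $\bar\bx\to\bzero$, $\hL\to\bL$, and $\frac1n\sum_i h_U^\pm(\bx_i)\to\E h_U^\pm(\bX)$ for every $U$.

On this event, suppose $\bO_n\to\bO$ along a subsequence. Then $(\bO_n\hL,-\bO_n\hL\bar\bx)$ eventually lies in any given $U$ containing $(\bO\bL,\bzero)$. Along the subsequence,
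\[
\E h_U^-(\bX)\le\liminf\cJ_n(\bO_n)\le\limsup\cJ_n(\bO_n)\le\E h_U^+(\bX).
\]
As $U$ shrinks to $(\bO\bL,\bzero)$, both bounds tend to $\cJ(\bO)$ by continuity of $h$ and dominated convergence. So $\cJ_n(\bO_n)\to\cJ(\bO)$. For every $\bO'\in\cK$, we may therefore pass to the limit in $\cJ_n(\hW_n)\ge\cJ_n(\bO')$ along any convergent subsequence of $(\hW_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Proposition~\ref{prop:sample} with $\cK=\cO_{Q\times T}$ and Proposition~\ref{prop:pop}, almost surely every limit point of $\hW_\bS^{Or}$ has the form $\bP\bW_\bS$. Since $\cO_{Q\times T}$ is compact, the distance to this set of matrices tends to zero.
\end{proof}

For misspecified densities, we replace Proposition~\ref{prop:pop} by the expansion of \citet{ho}, as RMR do.

\begin{proof}[Proof of Theorem \ref{thm:3}]
Write $\lambda_q=\E S_qr_q(S_q)$ and $\delta_q=\E r_q'(S_q)$. By independence, the gradient of $\Phi_q$ at $\be_q$ is $\lambda_q\be_q$, and its Hessian is diagonal with $j$th entry $\delta_q$ for $j\ne q$. If $\be_q+\bm d$ is a unit vector, then $d_q=-\|\bm d\|^2/2$, so
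\[
\Phi_q(\be_q+\bm d)-\Phi_q(\be_q)=\tfrac12(\delta_q-\lambda_q)\|\bm d\|^2+o(\|\bm d\|^2).
\]
This is negative for small $\bm d\ne\bzero$. Summing over the rows of $\bO\bW^\top$ shows that $\bW_\bS$ is the only maximizer of $\cJ$ on $\cN_\epsilon$ when $\epsilon$ is small. Apply Proposition~\ref{prop:sample} with $\cK=\cN_\epsilon$.
\end{proof}

\end{document}
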